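# Subexponential Distributed Inner-Product Estimation for Continuous-Variable States with Constant Photon Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for distributed inner-product estimation (DIPE) of general $M$-mode continuous-variable states require an energy bound and exponentially many copies in $M$. We replace the energy bound by the promise that one platform loses at least a known fraction $\gamma\le1/2$ of its photons in every mode. The states are otherwise arbitrary. For additive error $\epsilon$, set $k=\lceil\gamma^{-1}\log(2/\epsilon)\rceil$. When $k\le M$, local homodyne measurements at shared random phases estimate the inner product of the delivered states from $\exp[O(M^{1/3}k^{2/3})]$ copies, at any energy. For fixed $\gamma$ and small $\epsilon$, this exponent has the optimal order among all Gaussian protocols. For unrestricted local operations and classical communication, with $M\ge2$ and small $\epsilon$, we determine the copy complexity to be $[\epsilon^{-1}\binom{M+k}{k}]^{\Theta(1)}$. This is polynomial in $M$ at fixed loss and accuracy. The polynomial bound rests on an inequality showing that a pure state which retains purity under loss must overlap with a coherent state.

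## I. Introduction

Two laboratories can compare their state preparations by estimating $f(\rho,\sigma)=\operatorname{Tr}(\rho\sigma)$ with local operations and classical communication (LOCC) [1,2]. In dimension $d$, this distributed inner-product estimation (DIPE) task costs $\Theta(\sqrt d)$ copies at small constant error [2]. For continuous-variable (CV) systems, no finite number of copies therefore suffices without some promise on the states.

The usual promise is a bound $E$ on the mean energy per mode. Tang, Zheng, Yu, and Zhang [3] use it to truncate a phase-space integral, which they estimate from homodyne data at shared phases. Their Hoeffding bound on the number of settings is $O((4ME+2M)^{2M}\epsilon^{-2M-2})$, and their refinements remain at least exponential in $M$. Wang [4] obtains $O(\epsilon^{-2}+\epsilon^{-1}(1+4ME/\epsilon)^{M/2})$ with global random measurements. An earlier protocol for a restricted class appears in Ref. [5], and an exponential lower bound under the energy constraint is reported in Ref. [6].

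References [3,4] both name noise as a subject for further work. An optical laboratory, however, normally knows a lower bound on its own photon loss. This suggests a different question: can loss itself serve as the promise, and what does comparison then cost?

In this paper, we show that loss $\gamma$ on a single platform makes the energy constraint unnecessary. Put $k=\lceil\gamma^{-1}\log(2/\epsilon)\rceil$. For $\gamma\le1/2$ and sufficiently small $\epsilon$, we prove three results.

1. With new post-processing, the experiment of Ref. [3] needs only $\exp[O(M^{1/3}k^{2/3})]$ shots when $k\le M$.
2. In this regime every Gaussian protocol, even an adaptive one acting jointly on both platforms, needs $\exp[\Omega(M^{1/3}\log^{2/3}(1/\epsilon))]$ copies. This matches the first bound for fixed $\gamma$.
3. For $M\ge2$, the optimal LOCC cost is $[\epsilon^{-1}\binom{M+k}{k}]^{\Theta(1)}$, with absolute constants in the exponent.

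At fixed loss and accuracy, CV-DIPE thus has polynomial copy complexity, and attaining it requires non-Gaussian operations.

The constant-accuracy form of the second result is essentially due to Arulandu, Chen, Chen, Li, and Ma [7]. In a lower bound for agnostic tomography, they construct states with different vacuum probabilities whose nonnegative Wigner functions are $\exp[-\Omega(M^{1/3})]$-close. We supply the dependence on $\epsilon$. Our main contributions are the matching protocol and the LOCC characterization.

The expansion of an overlap in the transmissivity is taken from Lupu-Gladstein *et al.* [8]. Analytic continuation produces cube-root exponents in classical population recovery [9], which guided our approach, and interpolation by Blaschke products is classical [10]. Our coherent-state inequality combines the Gaussification map [11] with box-norm and greedy-decomposition arguments from combinatorics [12].

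Sec. II defines the model. Sec. III constructs the homodyne estimator, Sec. IV states the sample-complexity bounds, and Sec. V discusses their limitations. The longer proofs are in the appendices.

## II. Photon Loss and State Overlap

We use the conventions of Ref. [3]. An $M$-mode state $\tau$ has characteristic function $\chi_\tau(\mathbf u)=\operatorname{Tr}[\tau e^{i\mathbf u^{\mathsf T}\hat{\mathbf R}}]$, where $\hat{\mathbf R}$ lists the quadratures and the vacuum gives $e^{-|\mathbf u|^2/4}$. The Plancherel identity reads

$$
f(\rho,\sigma)=(2\pi)^{-M}\int_{\mathbb R^{2M}}\chi_\rho(\mathbf u)\chi_\sigma(-\mathbf u)\,d\mathbf u. \tag{1}
$$

The loss channel $\mathcal L_s$ transmits each photon with probability $s$. It satisfies

$$
\chi_{\mathcal L_s(\tau)}(\mathbf u)=\chi_\tau(\sqrt s\,\mathbf u)\,e^{-(1-s)|\mathbf u|^2/4},\qquad \mathcal L_s\mathcal L_{s'}=\mathcal L_{ss'}. \tag{2}
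$$

Our promise is that $(\rho,\sigma)$ belongs to

$$
\mathcal C_\gamma:=\{(\mathcal L_{1-\gamma}(\rho_0),\sigma):\ \rho_0,\sigma\text{ arbitrary }M\text{-mode states}\}.
$$

This class allows unknown mode-dependent losses of at least $\gamma$, as well as subsequent interferometers and random displacements. It also contains every pair in which $\rho$ is a mixture of coherent states. The target is $f(\rho,\sigma)$, the inner product after the loss.

Throughout, $0<\gamma,\epsilon\le1/2$ and $0<\delta<1$. Logarithms are natural unless marked, and $c,C,\epsilon_0$ are positive absolute constants. We write

$$
\lambda:=\log\frac2\epsilon,\qquad k:=\Big\lceil\frac\lambda\gamma\Big\rceil,\qquad K:=\frac1\epsilon\binom{M+k}{k},\qquad \eta:=1-\frac\gamma2 .
$$

Both of our protocols work with the *attenuated inner product*

$$
F(s):=\operatorname{Tr}[\mathcal L_s(\rho)\mathcal L_s(\sigma)],\qquad F(1)=f(\rho,\sigma).
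$$

Let $\omega$ be the state that would leave the difference ports if $\rho$ and $\sigma$ met on balanced beam splitters. Thus $\chi_\omega(\mathbf u)=\chi_\rho(\mathbf u/\sqrt2)\chi_\sigma(-\mathbf u/\sqrt2)$. Let $\hat N$ denote the total photon number.

**Lemma 1 (Expansion in the Transmissivity, after Ref. [8]).** *For all states and $s\in[0,1]$, $F(s)=\operatorname{Tr}[\omega(1-2s)^{\hat N}]$. If $(\rho,\sigma)\in\mathcal C_\gamma$, there is a probability distribution $(p_n)_{n\ge0}$ such that*

$$
F(s)=\sum_{n\ge0}p_n(1-2\eta s)^n. \tag{3}
$$

*Proof.* The swap operator is the parity of the difference modes, so $f(\rho,\sigma)=\operatorname{Tr}[\omega(-1)^{\hat N}]$. By Eq. (2), attenuating both inputs replaces $\omega$ by $\mathcal L_s(\omega)$. The survivors among $n$ photons have mean parity $(1-2s)^n$, which proves the first claim.

If $\rho=\mathcal L_{1-\gamma}(\rho_0)$, Eq. (2) gives $\omega=\mathcal L_\eta(\omega_0)$, where

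$$
\chi_{\omega_0}(\mathbf u)=\chi_{\rho_0}\!\Big(\sqrt{\tfrac{1-\gamma}{2-\gamma}}\,\mathbf u\Big)\,\chi_\sigma\!\Big(-\sqrt{\tfrac1{2-\gamma}}\,\mathbf u\Big).
$$

Here $\omega_0$ is a state, since it is an output of unbalanced beam splitters. Take $(p_n)$ to be its photon-number distribution. ∎

The series $\sum_np_nz^n$ is bounded on the unit disk. Without loss, the target lies at the boundary point $z=-1$. Loss moves it to the interior point $z=-(1-\gamma)$, where analytic continuation can be controlled.

## III. Estimation Protocol

In one shot, the platforms share a uniform phase setting $\boldsymbol\theta\in[0,\pi)^M$. Each measures $\hat X_{\theta_\ell}=\hat q_\ell\cos\theta_\ell+\hat p_\ell\sin\theta_\ell$ on every mode of one copy. We denote the two outcome vectors by $\mathbf x$ and $\mathbf y$.

**Homodyne Estimator for the Attenuated Inner Product.** For $0<s<1$, put $t=s/(1-s)$ and define

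$$
Z_s:=(1+t)^M\prod_{\ell=1}^Mh\big(\sqrt{t/2}\,(x_\ell-y_\ell)\big),\qquad h(x):=\int_0^\infty\frac v2e^{-v^2/4}\cos(vx)\,dv. \tag{4}
$$

**Lemma 2 (Unbiasedness).** *For all states, $\mathbb E[Z_s]=F(s)$.*

*Proof.* Inserting Eq. (2) into Eq. (1) and rescaling the integration variable gives

$$
F(s)=(1+t)^M\,\mathbb E_{\mathbf u\sim\mathcal N(0,tI_{2M})}[\chi_\rho(\mathbf u)\chi_\sigma(-\mathbf u)]. \tag{5}
$$

Draw independent real variables $v_\ell$ with density $|v|e^{-v^2/(2t)}/(2t)$. The vector $\mathbf u$ with mode components $v_\ell(\cos\theta_\ell,\sin\theta_\ell)$ then has the law in Eq. (5). Given $\boldsymbol\theta$ and $\mathbf v$, the mean of $e^{i\mathbf v^{\mathsf T}(\mathbf x-\mathbf y)}$ is $\chi_\rho(\mathbf u)\chi_\sigma(-\mathbf u)$. Averaging this exponential over $\mathbf v$ first gives the product in Eq. (4). ∎

**Proposition 1 (Second Moment).** *For all states,*

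$$
\mathbb E[Z_s^2]\le\min\{e^{12Mt^2},\,(1+t)^{2M}\}. \tag{6}
$$

The first bound has no term linear in $t$, regardless of energy or entanglement between modes. This cancellation leads to the exponent $1/3$. It is proved in Appendix A.

**Extrapolation to Full Transmission.** Fix an integer $D\ge2\lambda$. For $j=1,\dots,D$, define

$$
r_j:=\frac{j\lambda}{D^2},\qquad s_j:=\frac{r_j}{1-\eta+\eta r_j},
$$

$$
c_j:=(-1)^{D-j}\frac{2r_j}{1-r_j^2}\binom Dj\binom{D+j}{j}\prod_{i=1}^D\frac{1-r_i}{1+r_i}. \tag{7}
$$

Since $r_j\le\lambda/D\le1/2$,

$$
t_j:=\frac{s_j}{1-s_j}=\frac{2r_j}{\gamma(1-r_j)}\le\frac{4k}{D}. \tag{8}
$$

**Lemma 3 (Extrapolation Bias).** *For every pair in $\mathcal C_\gamma$,*

$$
\Big|f(\rho,\sigma)-\sum_{j=1}^Dc_jF(s_j)\Big|\le\frac\epsilon2,\qquad \sum_{j=1}^D|c_j|\le\frac\epsilon3\,6^D. \tag{9}
$$

The proof is in Appendix B. The single-setting statistic is $W:=\sum_jc_jZ_{s_j}$, with all terms computed from the same shot. Minkowski's inequality and Eqs. (6), (8), and (9) give

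$$
\mathbb E[W^2]\le\frac{\epsilon^2}9V_D,\qquad V_D:=36^D\min\big\{e^{192Mk^2/D^2},\,(1+4k/D)^{2M}\big\}. \tag{10}
$$

> **Algorithm 1: Homodyne estimator under a loss promise**
>
> **Input:** $M,\gamma,\epsilon,\delta$, and an integer $D\ge2\lambda$.
>
> 1. Take $\lceil8\log(1/\delta)\rceil$ batches of $\lceil2V_D\rceil$ shots, drawing a fresh shared setting for each shot.
> 2. Compute $W$ for every shot and average within each batch.
> 3. Return the median of the batch averages.

Equation (5) is a rescaled version of the truncated inner product of Ref. [3], with a Gaussian window of radius $\sqrt t$ in place of a disk. In that work, the radius must grow with $M$ to control the bias. With the choice of $D$ made below for $k\le M$, all our windows have radius at most $(k/M)^{1/6}$. The rest of phase space is recovered by extrapolation.

## IV. Sample Complexity under Different Measurement Models

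Copies are counted per platform. Unless $\delta$ is specified, a protocol must achieve error at most $\epsilon$ with probability at least $2/3$ for every pair in $\mathcal C_\gamma$.

### A. Local Homodyne Measurements

**Theorem 1 (Energy-Independent Homodyne Bound).** *On $\mathcal C_\gamma$, Algorithm 1 has error at most $\epsilon$ with probability at least $1-\delta$. For a suitable $D$, its number of shots satisfies*

$$
N_\theta\le C\log\frac2\delta\times
\begin{cases}\exp(26M^{1/3}k^{2/3}),&k\le M,\\ K^C,&k>M.\end{cases} \tag{11}
$$

*Proof.* By Eq. (10) and Chebyshev's inequality, a batch average differs from $\mathbb E[W]$ by more than $\epsilon/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\delta$. Lemma 3 bounds the remaining error by $\epsilon/2$.

If $k\le M$, put $\Lambda=(Mk^2)^{1/3}\ge k$ and $D=\lceil5\Lambda\rceil$. Since $5\log36+192/25<26$, we have $V_D\le36e^{26\Lambda}$.

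If $k>M$, take $D=M+\lceil2\lambda\rceil$. Then $V_D\le36^{M+2\lambda+1}(1+4k/M)^{2M}$. This is at most $K^C$ because $\binom{M+k}{k}\ge(1+k/M)^M\ge2^M$. ∎

**Inefficient Detectors.** Suppose all detectors have a known efficiency $\kappa>0$, so that the data come from $\mathcal L_\kappa(\rho)$ and $\mathcal L_\kappa(\sigma)$. For $s<\kappa$, the statistic $Z_{s/\kappa}$ is then unbiased for $F(s)$. With $k'=2k/\kappa$ and $D\ge4k'$, the rescaled nodes $s_j/\kappa$ obey the bound in Eq. (8) with $k'$ in place of $k$. The first line of Eq. (11) therefore holds with $k'$ whenever $k'\le M$, including efficiencies below $1/2$.

### B. General Gaussian Protocols

A *Gaussian protocol* uses Gaussian ancillas, Gaussian unitaries, and homodyne measurements, with arbitrary classical randomness and feedforward. We allow it to act jointly on all copies from both platforms.

**Theorem 2 (Gaussian Lower Bound).** *If $3\le\lambda\le M$, every Gaussian protocol needs at least $c\exp(cM^{1/3}\lambda^{2/3})$ copies. This holds even when $\sigma$ is the vacuum and $\rho$ is a mixture of coherent states with fewer than $10^{-3}$ mean photons per mode.*

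Appendix C gives the proof. For fixed $\gamma$, $\lambda\ge3$, and $k\le M$, Theorems 1 and 2 have exponents of the same order, jointly in $M$ and $\epsilon$. Squeezing, adaptivity, and interference between the platforms cannot improve this order within Gaussian optics.

### C. General LOCC Protocols

Non-Gaussian measurements can exploit more of the structure imposed by loss. For a vector $\psi$, define

$$
b(\psi):=\|\mathcal L_{1/2}(|\psi\rangle\langle\psi|)\|_2,\qquad q(\psi):=\sup_{\alpha\in\mathbb C^M}|\langle\alpha|\psi\rangle|,
$$

where $|\alpha\rangle$ is a coherent state and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. For a unit vector, $b(\psi)^2$ is the purity after 50% loss.

**Proposition 2 (Purity after Loss Implies Coherent Overlap).** *For $\|\psi\|\le1$ and every integer $J\ge0$,*

$$
q(\psi)\ge2^{-M/2^{J+1}}\,b(\psi)^{1+J/2}. \tag{12}
$$

The case $J=0$ is elementary and loses a factor $2^{M/2}$. Taking $J=\lceil\log_2M\rceil$ shows that constant purity forces an inverse-polynomial overlap with some coherent state. Appendix D proves Eq. (12) and deduces that coherent-state matrix elements determine $F(s)$ stably for $s\le1/2$. One platform can learn all these matrix elements at once, and Lemma 3 then recovers $F(1)$.

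**Theorem 3 (LOCC Copy Complexity).** *For $M\ge2$, $0<\gamma\le1/2$, and $\epsilon\le\epsilon_0$, the optimal number $T_{\rm LOCC}$ of copies on $\mathcal C_\gamma$ satisfies*

$$
cK^{1/48}\le T_{\rm LOCC}\le K^C,\qquad K=\frac1\epsilon\binom{M+k}{k}. \tag{13}
$$

*The upper bound uses single-copy measurements and one-way communication. The lower bound allows collective local measurements and unlimited interaction.*

The proof is in Appendix E. At fixed $\gamma$ and $\epsilon\le\epsilon_0$, the cost is $M^{\Theta(k)}$ as $M\to\infty$, whereas Gaussian protocols need $\exp[\Theta(M^{1/3})]$ copies.

**Corollary 1 (Loss Threshold).** *Fix $\epsilon\le\epsilon_0$ and let $\gamma$ depend on $M$. Then $e^{o(M)}$ copies suffice on $\mathcal C_\gamma$ if and only if $\gamma M\to\infty$. The threshold is the same for local homodyne detection and general LOCC.*

*Proof.* If $\gamma M\to\infty$, then $k=o(M)$ and Theorem 1 applies. Otherwise $k=\Omega(M)$ along a subsequence, and Theorem 3 applies with $K\ge2^{\min\{M,k\}}$. ∎

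## V. Conclusion

A known amount of photon loss can replace the energy constraint in CV-DIPE. At fixed loss and fixed small error, the optimal cost is $\exp[\Theta(M^{1/3})]$ for homodyne detection and polynomial in $M$ for general LOCC.

The guarantees are additive and concern the delivered states. They neither recover the overlap before loss nor resolve the very small overlaps typical of bright nonclassical states after loss. The constants are large, and we make no claim about the running time of the non-Gaussian protocol. The exact dependence of the Gaussian exponent on $\gamma$ remains open for $1/M\ll\gamma\ll1$.

## Appendix A: Second Moment of the Estimator

We prove Proposition 1. Since $|h|\le1$, only the first bound in Eq. (6) needs an argument.

**A Pointwise Bound on the Kernel.** We claim that

$$
h(x)^2\le\tfrac12(1+e^{-8x^2}). \tag{A1}
$$

Put $y=x^2$. Integration by parts and Dawson's identity $\int_0^\infty e^{-v^2/4}\sin(vx)\,dv=2e^{-x^2}\int_0^xe^{w^2}dw$ give

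$$
h(x)=1-2y\int_0^1e^{-y(1-w^2)}\,dw.
$$

Since $1-w\le1-w^2\le2(1-w)$ on $[0,1]$, it follows that $2e^{-y}-1\le h(x)\le e^{-2y}$. There are three cases.

- If $h(x)\ge0$, then $h(x)^2\le e^{-4y}\le(1+e^{-8y})/2$.
- If $h(x)<0$ and $y\le3/2$, then $h(x)^2\le(1-2e^{-3/2})^2<1/2$.
- If $y>3/2$, integrate Eq. (4) by parts, differentiating $ve^{-v^2/4}/2$. This function vanishes at both endpoints and has total variation $\sqrt{2/e}$. Hence $h(x)^2\le2/(ey)<1/2$.

This proves Eq. (A1).

**Phase Averaging.** For $a>0$, let $G_a=\pi^{-1}\int_0^\pi e^{-a\hat X_\theta^2}d\theta$ on one mode. This operator is rotation invariant, and hence diagonal in the Fock basis. Denote its eigenvalues by $g_n\ge0$.

The thermal state $(1-w)\sum_nw^n|n\rangle\langle n|$ has centered Gaussian quadratures of variance $(1+w)/[2(1-w)]$. Evaluating $G_a$ in this state gives, for $0\le w<1$,

$$
\sum_ng_nw^n=(1+a)^{-1/2}(1-w)^{-1/2}\Big(1-\frac{1-a}{1+a}w\Big)^{-1/2}.
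$$

The Taylor coefficients of $(1-w)^{-1/2}$ are nonnegative, and their convolution with themselves is identically one. Since $|1-a|\le1+a$, comparing coefficients yields

$$
0\le G_a\le(1+a)^{-1/2}I. \tag{A2}
$$

**Tensorization.** Given $\boldsymbol\theta$, the vector $(\mathbf x-\mathbf y)/\sqrt2$ has the homodyne distribution of $\omega$. The phases of different modes are independent, so Eqs. (A1) and (A2) imply

$$
\mathbb E[Z_s^2]\le(1+t)^{2M}\operatorname{Tr}\Big[\omega\Big(\frac{I+G_{8t}}2\Big)^{\otimes M}\Big]
\le\Big[(1+t)^2\,\frac{1+(1+8t)^{-1/2}}2\Big]^M.
$$

Taylor's theorem gives $(1+8t)^{-1/2}\le1-4t+24t^2$. The last bracket is therefore at most $e^{2t}(1-2t+12t^2)\le e^{12t^2}$. ∎

## Appendix B: Extrapolation-Bias Bound

We prove Lemma 3. Define the rational functions

$$
H_n(r)=\Big(\frac{1-\eta-\eta r}{1-\eta+\eta r}\Big)^n,\qquad B(r)=\prod_{j=1}^D\frac{r-r_j}{r+r_j}.
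$$

On $\operatorname{Re}r\ge0$, the function $H_n$ is analytic and $|H_n|\le1$. Moreover, $H_n(1)=(1-2\eta)^n$ and $H_n(r_j)=(1-2\eta s_j)^n$. On the imaginary axis, $|B|=1$. Because the nodes are equally spaced,

$$
\frac1{B'(r_j)}=2r_j\prod_{i\ne j}\frac{j+i}{j-i}=(-1)^{D-j}r_j\binom Dj\binom{D+j}j.
$$

Consider

$$
H_n(r)\,\frac{B(1)}{B(r)}\,\frac2{r^2-1}.
$$

Its poles in the right half-plane lie among $1,r_1,\dots,r_D$. The residues are $H_n(1)$ at $1$ and $-c_jH_n(r_j)$ at $r_j$. The function is $O(|r|^{-2})$ at infinity, so integration around the half-plane gives

$$
\Big|H_n(1)-\sum_jc_jH_n(r_j)\Big|\le\frac{B(1)}{2\pi}\int_{\mathbb R}\frac{2\,dy}{1+y^2}=B(1).
$$

Here $0<B(1)\le\exp(-2\sum_jr_j)\le e^{-\lambda}=\epsilon/2$. Averaging over $p_n$ in Eq. (3) proves the bias bound.

Finally, $2r_j/(1-r_j^2)\le4/3$ and $\binom{D+j}j\le2^{D+j-1}$. Hence

$$
\sum_j|c_j|\le\frac\epsilon2\cdot\frac43\sum_j\binom Dj2^{D+j-1}\le\frac\epsilon3\,6^D.\qquad∎
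$$

## Appendix C: Lower Bound for Gaussian Protocols

We prove Theorem 2. As in Ref. [7], the aim is to find close Wigner distributions with different vacuum probabilities.

**Reduction to Wigner Sampling.** On inputs with nonnegative Wigner functions, a Gaussian protocol can be simulated from one Wigner sample per input copy [13]. Gaussian unitaries move the sampled point by affine symplectic maps. Homodyne detection reads one coordinate and discards the measured mode. The remaining modes then have the conditional Wigner density, so the simulation also covers feedforward.

Suppose two such inputs have Wigner densities at total variation distance $v$. Distinguishing them with probability $2/3$ then requires at least $1/(3v)$ copies.

**One Block.** Fix an integer $n\ge1$ and set $m=10^6n^3$ and $\nu_0=101n^2/m$. Let $\Phi_n$ be the Fejér probability measure on $[-\pi,\pi]$. Its Fourier coefficients are $(1-|j|/n)_+$, and its density is at most $n/(2\pi)$. With $\delta_0$ the point mass at zero, the probability measures

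$$
\mu_0=\Phi_{2n},\qquad\mu_1=\tfrac12(\delta_0+\Phi_n)
$$

have equal Fourier coefficients for $|j|\le n$. Thus $\nu(\varphi)=\nu_0\sin^2(\varphi/2)$ has the same first $n$ moments under both.

Let $\tau_i$ be the mixture, over $\varphi\sim\mu_i$, of $m$-mode thermal states with $\nu(\varphi)$ mean photons per mode. These are mixtures of coherent states, and $\nu_0<10^{-3}$. Given $\varphi$, the vacuum probability is

$$
(1+\nu(\varphi))^{-m}\le\exp[-m\nu_0\varphi^2/(2\pi^2)].
$$

Integrating gives $\langle0|\tau_0|0\rangle\le\sqrt{2\pi/101}<1/4$. The atom of $\mu_1$ gives $\langle0|\tau_1|0\rangle\ge1/2$.

The thermal Wigner density $w_\nu$ is that of $\mathcal N(0,(\nu+\tfrac12)I_{2m})$, and Gaussian integration yields $\int w_\nu w_{\nu'}/w_0=(1-4\nu\nu')^{-m}$. Write $\mathsf W_i$ for the Wigner density of $\tau_i$. By Cauchy–Schwarz and moment matching,

$$
\begin{aligned}
\|\mathsf W_1-\mathsf W_0\|_1^2
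&\le\int\frac{(\mathsf W_1-\mathsf W_0)^2}{w_0}
=\sum_{j>n}\binom{m+j-1}{j}4^j\Big(\int\nu^j\,d(\mu_1-\mu_0)\Big)^2\\
&\le e^{-2n}(1-4e^2\nu_0^2)^{-m}\le e^{-n}.
\end{aligned}
$$

The second line bounds each moment difference by $\nu_0^j$ and uses $8e^2m\nu_0^2<n$.

**Many Blocks.** Assume $M\ge10^6$, and choose

$$
p=\min\{\lfloor\lambda/3\rfloor,\lfloor M/10^6\rfloor\},\qquad n=\lfloor(M/(10^6p))^{1/3}\rfloor.
$$

Then $p,n\ge1$ and $pm\le M$. Since $\lambda\le M$, we also have $pn\ge cM^{1/3}\lambda^{2/3}$. Define

$$
\rho_\pm=\Big(\frac{\tau_1+\tau_0}2\Big)^{\otimes p}\pm\Big(\frac{\tau_1-\tau_0}2\Big)^{\otimes p},
$$

with vacuum in the unused modes. Each of these is a uniform mixture of the products $\tau_{i_1}\otimes\cdots\otimes\tau_{i_p}$ with a fixed parity of $i_1+\cdots+i_p$.

Their vacuum probabilities differ by at least $2\cdot8^{-p}\ge2^{1-\lambda}>2\epsilon$, where we used $\lambda\ge3$. An $\epsilon$-accurate estimator therefore distinguishes them. Their Wigner densities are at total variation distance at most $e^{-pn/2}$, so it needs at least $e^{pn/2}/3$ copies. The bounded range $M<10^6$ is covered by decreasing $c$. ∎

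## Appendix D: Coherent-State Structure under Loss

### 1. Proof of Proposition 2

Under scaling, $q$ has degree one and $b$ has degree two. It therefore suffices to treat unit vectors.

**The Doubling Map.** On two copies, let $P$ project onto the vacuum of the difference modes. Define the quadratic map $S$ by

$$
P(\psi\otimes\psi)=(S\psi)_+\otimes|0\rangle_-,
$$

where the subscripts label the sum and difference modes. Lemma 1 at $s=1/2$ gives $b(\psi)=\|S\psi\|$.

Since $|\alpha\rangle|\alpha\rangle=|\sqrt2\alpha\rangle_+|0\rangle_-$, we have $\langle\sqrt2\alpha|S\psi\rangle=\langle\alpha|\psi\rangle^2$. In particular $S\psi\ne0$. The coherent-state resolution of the identity now gives

$$
q(S\psi)=q(\psi)^2,\qquad b(\psi)^2=\frac{2^M}{\pi^M}\int|\langle\alpha|\psi\rangle|^4\,d^{2M}\alpha\le2^Mq(\psi)^2. \tag{D1}
$$

**A Four-Copy Inequality.** We next show that

$$
\|S(S\psi)\|\ge\|S\psi\|^4. \tag{D2}
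$$

Let $a_1,\dots,a_4$ be the vectors of annihilation operators of four copies, and let $P_{ij}$ denote $P$ on copies $i,j$. Consider the three mutually orthogonal families of modes

$$
e_1=\tfrac12(a_1-a_2+a_3-a_4),\quad e_2=\tfrac12(a_1+a_2-a_3-a_4),\quad e_3=\tfrac12(a_1-a_2-a_3+a_4).
$$

The operator $P_{12}P_{34}$ projects onto the vacuum of $e_1,e_3$, and $P_{13}P_{24}$ projects onto the vacuum of $e_2,e_3$. Their product projects onto the vacuum of all three families. This is exactly the projection performed by two rounds of $S$.

Write $\Omega=P(\psi\otimes\psi)=\sum_{ij}A_{ij}|i\rangle|j\rangle$ in an orthonormal basis. The matrix $A$ is Hilbert–Schmidt, and it is symmetric because $\Omega$ is swap invariant. Consequently,

$$
\|S(S\psi)\|^2=\langle\Omega_{12}\Omega_{34}|\Omega_{13}\Omega_{24}\rangle
=\sum_{i,j,l,m}\bar A_{ij}\bar A_{lm}A_{il}A_{jm}
=\operatorname{Tr}[(A^\dagger A)^2]\ge\|A\|_\infty^4.
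$$

Also $\|A\|_\infty\ge|\langle\psi\otimes\psi|\Omega\rangle|=\|S\psi\|^2$. This proves Eq. (D2).

**Iteration.** Put $\psi_0=\psi$ and $\psi_{j+1}=S\psi_j/\|S\psi_j\|$. Write $b_j=b(\psi_j)$ and $q_j=q(\psi_j)$. Equation (D2) gives $b_{j+1}\ge b_j^2$, so $b_j\ge b_0^{2^j}$. Equation (D1) gives $q_j^2=b_jq_{j+1}$ and $q_J\ge2^{-M/2}b_J$. Therefore

$$
q_0=q_J^{2^{-J}}\prod_{j=0}^{J-1}b_j^{2^{-j-1}}\ge2^{-M/2^{J+1}}\,b_0\cdot b_0^{J/2}.\qquad∎
$$

### 2. From Coherent Matrix Elements to Inner Products

Write $\|\Delta\|_{\rm coh}:=\sup_{\alpha,\alpha'}|\langle\alpha|\Delta|\alpha'\rangle|$.

**Lemma 4.** *Let $0<\beta<1$, let $J\ge0$ be an integer, and put $\xi=2^{-M/2^{J+1}}\beta^{2+J}$. For every state $\tau$ and trace-class operator $\Delta$,*

$$
|\operatorname{Tr}[\Delta\,\mathcal L_{1/2}(\tau)]|\le3\beta\|\Delta\|_1+\xi^{-2}\|\Delta\|_{\rm coh}.
$$

*Proof.* By convexity, take $\tau=|\psi\rangle\langle\psi|$. Start with $u=\psi$. While $q(u)>\xi$, choose $\alpha_i$ such that $z_i=\langle\alpha_i|u\rangle$ has $|z_i|>\xi$, and replace $u$ by $u-z_i|\alpha_i\rangle$.

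Each step lowers $\|u\|^2$ by $|z_i|^2$. The process therefore stops with

$$
\psi=v+u,\qquad v=\sum_iz_i|\alpha_i\rangle,\qquad\sum_i|z_i|\le\xi^{-1},\qquad\|u\|\le1,\qquad q(u)\le\xi.
$$

Proposition 2 gives $b(u)\le\beta^2$.

For a unit vector $\phi$, the form $(x,y)\mapsto\langle\phi|\mathcal L_{1/2}(|x\rangle\langle y|)|\phi\rangle$ is positive semidefinite. Its value is at most $1$ at $(\psi,\psi)$ and at most $\beta^2$ at $(u,u)$. Applying Cauchy–Schwarz to

$$
|\psi\rangle\langle\psi|-|v\rangle\langle v|=|\psi\rangle\langle u|+|u\rangle\langle\psi|-|u\rangle\langle u|
$$

shows that its image under $\mathcal L_{1/2}$ has operator norm at most $2\beta+\beta^2\le3\beta$.

Finally, $\mathcal L_{1/2}(|\alpha\rangle\langle\alpha'|)$ equals $|\alpha/\sqrt2\rangle\langle\alpha'/\sqrt2|$ times a scalar of modulus at most one. Hence $|\operatorname{Tr}[\Delta\,\mathcal L_{1/2}(|v\rangle\langle v|)]|\le\xi^{-2}\|\Delta\|_{\rm coh}$. ∎

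## Appendix E: LOCC Copy Complexity

### 1. Learning All Coherent Matrix Elements

We use the classical-shadow theorem [14] in the following form. In any finite dimension, the means of $Q$ prescribed observables of Hilbert–Schmidt norm at most one can all be estimated to error $\zeta$, with probability $1-\delta$, from $O(\zeta^{-2}\log(2Q/\delta))$ single-copy measurements.

**Lemma 5.** *Let $0<\zeta\le1/2$. For an arbitrary $M$-mode state $\tau$, single-copy measurements on $O(\zeta^{-2}[M\log(M/\zeta)+\log(1/\delta)])$ copies yield a description of a state $\hat\tau$ such that $\|\hat\tau-\tau\|_{\rm coh}\le7\zeta$ with probability at least $1-\delta$.*

*Proof.* Call $\alpha$ *heavy* if $\langle\alpha|\tau|\alpha\rangle\ge\zeta^2$, and put $R=\sqrt{2M}$. We first locate the heavy points by heterodyne detection.

By rotational symmetry about $\alpha$, the operator $\pi^{-M}\int_{|z-\alpha|\le R}|z\rangle\langle z|\,d^{2M}z$ has $|\alpha\rangle$ as an eigenvector. Its eigenvalue is at least $1/2$ by Markov's inequality. The radius-$R$ ball about a heavy point therefore has heterodyne probability at least $\zeta^2/2$.

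A maximal disjoint family of such balls has at most $2/\zeta^2$ members. With probability at least $1-\delta/2$, all of them are hit by

$$
n_1=\lceil2\zeta^{-2}\log(4/(\zeta^2\delta))\rceil
$$

heterodyne outcomes. On this event, every heavy point lies in the union $\mathcal U$ of the radius-$3R$ balls about the outcomes.

Choose a $\zeta$-net of $\mathcal U$ with at most $n_1(1+6R/\zeta)^{2M}$ points. On fresh copies, measure the projector onto the span of the corresponding coherent states, and replace the state by an orthogonal flag if the projection fails. The output is finite dimensional and has the same matrix elements between net states as $\tau$. Classical shadows, applied to real and imaginary parts, estimate all these elements to error $\zeta$. This fails with probability at most $\delta/2$ and uses the stated number of copies.

Coherent states whose labels differ by at most $\zeta$ are within norm distance $\zeta$, up to a known phase. We thus obtain $\langle\alpha|\tau|\alpha'\rangle$ to error $3\zeta$ for all $\alpha,\alpha'\in\mathcal U$. If either label lies outside $\mathcal U$, it is not heavy, and the estimate zero has error at most $\zeta$ by Cauchy–Schwarz.

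From a fixed countable trace-norm-dense set of states, output the first $\hat\tau$ whose matrix elements are all within $4\zeta$ of these estimates. On the success event such a state exists, and it satisfies the claim. If none exists, output the vacuum. ∎

### 2. Upper Bound in Theorem 3

For $k>M$, use Theorem 1. For $k\le M$, set

$$
D=4k,\qquad\beta=6^{-D-1},\qquad J=\lceil\log_2(M/k)\rceil,\qquad\zeta=\beta\xi^2/7,
$$

with $\xi$ as in Lemma 4. Equation (8) gives $s_j\le1/2$. For each $j=1,\dots,D$, the platforms perform two steps, each with failure probability at most $1/(6D)$.

1. Platform A attenuates its copies to $\mathcal L_{s_j}(\rho)$, applies Lemma 5, and sends the description $\hat\tau_j$.
2. Platform B measures $\{\hat\tau_j,I-\hat\tau_j\}$ on $O(\beta^{-2}\log D)$ copies of $\mathcal L_{s_j}(\sigma)$. This estimates $\operatorname{Tr}[\hat\tau_j\mathcal L_{s_j}(\sigma)]$ to error $\beta$.

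Since $\mathcal L_{s_j}(\sigma)=\mathcal L_{1/2}(\mathcal L_{2s_j}(\sigma))$, Lemma 4 applies with $\Delta=\hat\tau_j-\mathcal L_{s_j}(\rho)$. With probability at least $2/3$, all of B's estimates $\hat F_j$ satisfy

$$
|\hat F_j-F(s_j)|\le\beta+6\beta+7\zeta\xi^{-2}=8\beta.
$$

By Lemma 3, the output $\sum_jc_j\hat F_j$ then has error at most $\epsilon/2+8\epsilon/18<\epsilon$.

The number of copies is polynomial in $M$, $D$, and $1/\zeta$. We have $M,D\le4K$ and

$$
\log(1/\zeta)=O(k\log(2M/k))=O(\log K),
$$

because $\binom{M+k}k\ge(1+M/k)^k$. The total is therefore at most $K^C$.

### 3. Lower Bound in Theorem 3

We use Theorem 5 of Ref. [2]. For $d\ge2$ and sufficiently small $\epsilon'$, any LOCC protocol that estimates $|\langle\psi|\phi\rangle|^2$ to error $\epsilon'$ with probability $2/3$, for all unit vectors $\psi,\phi\in\mathbb C^d$, needs $\Omega(\sqrt d/\epsilon')$ copies.

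Put $n=\lfloor\lambda/(4\gamma)\rfloor$, which is at least one for $\epsilon\le\epsilon_0$. Embed $\psi,\phi$ in the $n$-photon subspace, of dimension $d=\binom{M-1+n}n\ge2$. Let platform A prepare $\rho=\mathcal L_{1-\gamma}(|\psi\rangle\langle\psi|)$, and take $\sigma=|\phi\rangle\langle\phi|$. Only the event in which no photon is lost contributes to the overlap, so

$$
f(\rho,\sigma)=(1-\gamma)^n|\langle\psi|\phi\rangle|^2,\qquad(1-\gamma)^n\ge e^{-2\gamma n}\ge\sqrt{\epsilon/2}.
$$

An $\epsilon$-accurate protocol on $\mathcal C_\gamma$ therefore estimates $|\langle\psi|\phi\rangle|^2$ to error $\sqrt{2\epsilon}$. It needs $\Omega(\sqrt{d/\epsilon})$ copies.

It remains to compare $d$ with $K$. Let $u\le v$ be the two positive integers $M-1$ and $n$, in increasing order. Since $M\le8(M-1)$ and $k\le4(n+1)\le8n$,

$$
\binom{M+k}k\le\binom{8u+8v}{8u}\le[e(1+v/u)]^{8u}\le(1+v/u)^{24u}\le d^{24}.
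$$

Thus $\sqrt{d/\epsilon}\ge K^{1/48}$, which completes the proof of Theorem 3. ∎
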